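# Natural Actor-critic with a Running Fisher Estimate: Almost Sure Instability and a Sharp Step-size Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-agent natural actor-critic algorithm FI-MAN preconditions each actor by the inverse of a running estimate of the Fisher information matrix. Its convergence theory uses a projection and assumes that this inverse stays bounded. We ask whether the algorithm can reach a deterministic optimum, where the Fisher matrix vanishes, once these safeguards are removed. We consider tabular Boltzmann policies with two actions per agent, actor step-size $\gamma t^{-\nu}$, and Fisher step-size of order $t^{-b}$, where $1/2<b<\nu\le1$. For every $\nu<1$, we prove under non-degeneracy conditions that the policy almost surely leaves a fixed neighborhood of each strict local optimum infinitely often. This holds with an exact critic and with the linear consensus critic. For $\nu=1$ and an exact critic there is a sharp threshold. An optimum with largest action gap $\Delta_{\max}$ attracts the iterates if $\gamma\Delta_{\max}<b$, and is almost surely not their limit if $\gamma\Delta_{\max}>b$. In a two-state model, the return oscillates forever between its best and worst values.

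## 1 Introduction

Natural gradient methods are widely used in reinforcement learning because they keep moving where the standard gradient is small. To run them online, the Fisher information matrix has to be learned along with the value function. Bhatnagar et al. [4] do this with a running average of outer products of the score, inverted by the Sherman–Morrison formula. Trivedi and Hemachandra [16] combine this recursion with the consensus critic of [18]. The result is FI-MAN, a fully decentralized algorithm for multi-agent reinforcement learning (MARL).

The convergence proof in [16] projects the actor onto a compact set and assumes that the inverse Fisher estimates are bounded. The computations there omit the projection, and small eigenvalues of the Fisher matrix are presented as a source of the algorithm's advantage. However, optimal policies are typically deterministic. They lie outside every compact parameter set, and their Fisher matrix is zero. This raises a basic question: *can FI-MAN converge to such a policy at all?*

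We answer it for tabular policies with binary actions.

1. With an exact critic, every strict local optimum with a non-constant value function is almost surely unstable if $\nu<1$, or if $\nu=1$ and $\gamma\Delta_{\max}>b$ (Theorem 1 and Corollary 1).
2. The threshold is sharp. If $\nu=1$ and $\gamma\Delta_{\max}<b$, the optimum is locally attracting, and we find the exponent of convergence (Theorem 2).
3. For $\nu<1$, instability persists for the complete algorithm, with learned linear reward and value approximations and consensus (Theorem 3). This includes the exponents $(\nu,b)=(0.85,0.65)$ used in [16].

The closest earlier failure results [6, 11] show convergence to a wrong policy with *positive* probability when the baseline is absent or badly chosen. Here failure has probability *one*, from every initialization, even with the exact value baseline.

The mechanism is as follows. The Fisher estimate remembers about $t^b$ samples. The natural gradient drives the probability of an action with gap $\Delta$ down to about $\exp(-\Delta\sum_{u<t}\alpha_u)$, where $\alpha_u$ is the actor step-size. Once this falls below $t^{-b}$, the action disappears from the estimate's memory and the inverse explodes. The proofs must also exclude two ways out: the policy might slow down by itself, or it might stop exploring for good.

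**Organization of the paper:** Section 2 sets up the model. Section 3 describes the algorithm and its two possible long-run regimes. The main theorems are in Section 4, and Section 5 applies them to small models. Sections 6 and 7 cover related work and open cases. Appendix A contains two deferred proofs, and Appendix B lists the probabilistic tools.

## 2 MARL framework and natural gradients

There are $n$ agents and a finite state space $\mathcal S$. At time $t$, all agents observe $s_t$ and independently choose actions $a^i_t\in\{0,1\}$. Agent $i$ receives a private reward $r^i_{t+1}$ with mean $R^i(s_t,a_t)$, and $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Let $\bar R=\frac1n\sum_iR^i$. The following assumption holds throughout.

**X. 1.** *The rewards are bounded, and $P(s'\mid s,a)\ge\rho>0$ for all $s,a,s'$.*

The abstract MARL model of [16] has binary actions and satisfies X. 1.

We use the tabular Boltzmann policy $\pi^i(1\mid s)=1/(1+e^{-\theta^i_s})$. A joint policy is a point of the cube $[0,1]^{n|\mathcal S|}$, equipped with the maximum norm. Its stationary distribution $d_\pi$, average return $J(\pi)$, and relative value functions $V_\pi,Q_\pi$ for the reward $\bar R$ are smooth on the cube. Define the *gap*

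$$\Delta^i_s(\pi)=\mathbb E_{a^{-i}\sim\pi}\big[Q_\pi(s,1,a^{-i})-Q_\pi(s,0,a^{-i})\big].$$

By the policy gradient theorem, $\partial J/\partial\pi^i(1\mid s)=d_\pi(s)\Delta^i_s(\pi)$. The Fisher matrix of agent $i$ is diagonal, with entries $d_\pi(s)\pi^i(1\mid s)\pi^i(0\mid s)$. Hence the natural gradient in the coordinate $\theta^i_s$ is exactly $\Delta^i_s(\pi)$.

When discussing a deterministic policy $\pi^\star$, we label the actions so that it always plays $\mathbf 1=(1,\dots,1)$. We call $\pi^\star$ a *strict local optimum* if all its gaps are positive. Their extremes are denoted by $\Delta_{\min}$ and $\Delta_{\max}$.

## 3 The FI-MAN algorithm without projection

### 3.1 The updates

The step-sizes are

$$\alpha_t=\gamma t^{-\nu},\qquad \beta_t=\gamma' t^{-b},\qquad \tfrac12<b<\nu\le1,\qquad\gamma,\gamma'>0.$$

Time starts at some $t_0\ge2$ with $\beta_{t_0}<1$. Initial values are deterministic, and each $G^i_{t_0}$ is a positive diagonal matrix. With $\psi^i_t=\nabla_{\theta^i}\log\pi^i_t(a^i_t\mid s_t)$, the actor and Fisher updates are

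$$\theta^i_{t+1}=\theta^i_t+\alpha_t(G^i_t)^{-1}\delta^i_t\psi^i_t,\qquad G^i_{t+1}=(1-\beta_t)G^i_t+\beta_t\psi^i_t\psi^{i\top}_t. \tag{1}$$

The Sherman–Morrison step of [16] computes this inverse exactly. We consider two choices of the temporal difference (TD) error.

**Exact critic.** Every agent uses $\delta^i_t=\bar R(s_t,a_t)-J(\pi_t)+V_{\pi_t}(s_{t+1})-V_{\pi_t}(s_t)$.

**Consensus critic** [16, 18]. Agent $i$ holds $z^i_t=(\mu^i_t,\lambda^i_t,v^i_t)$. With features $f_t=f(s_t,a_t)$ and $\varphi_t=\varphi(s_t)$, and weight matrix $C_t=[c_t(i,k)]$, it computes

$$
\begin{aligned}
\delta^i_t&=f_t^\top\lambda^i_t-\mu^i_t+(\varphi_{t+1}-\varphi_t)^\top v^i_t,\\
\tilde\mu^i_t&=\mu^i_t+\beta_t(r^i_{t+1}-\mu^i_t),\\
\tilde\lambda^i_t&=\lambda^i_t+\beta_t(r^i_{t+1}-f_t^\top\lambda^i_t)f_t,\\
\tilde v^i_t&=v^i_t+\beta_t\big(r^i_{t+1}-\mu^i_t+(\varphi_{t+1}-\varphi_t)^\top v^i_t\big)\varphi_t,\\
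z^i_{t+1}&=\textstyle\sum_kc_t(i,k)\,\tilde z^k_t .
\end{aligned}
$$

### 3.2 The recursion in one coordinate

Fix an agent $i$ and a state $s$. Write $\delta_t=\delta_t^i$ and

$$x_t=\theta^i_{t,s},\quad g_t=(G^i_t)_{ss},\quad p_t=\pi^i_t(1\mid s),\quad q_t=1-p_t,\quad I_t=1\{s_t=s\}.$$

A time $t$ is a *visit* if $I_t=1$, and is *rare* if in addition $a^i_t=0$. Put $j_t=\alpha_t/g_t$ and $h_t=j_tq_t$. Since $G^i_t$ stays diagonal, (1) becomes

$$x_{t+1}=x_t+j_t\psi_t\delta_t,\qquad g_{t+1}=(1-\beta_t)g_t+\beta_t\psi_t^2. \tag{2}$$

Here $\psi_t$ equals $-p_t$ at rare times, $q_t$ at other visits, and $0$ otherwise.

Let $\mathcal F_t$ be the history just before $a_t$ is drawn, and let $\mathcal G_t=\mathcal F_t\vee\sigma(a^i_t)$. At visits, define $\Delta_t=\mathbb E[\delta_t\mid\mathcal F_t,a^i_t=1]-\mathbb E[\delta_t\mid\mathcal F_t,a^i_t=0]$, and set $\Delta_t=0$ otherwise. Then

$$\mathbb E[\psi_t\delta_t\mid\mathcal F_t]=I_tp_tq_t\Delta_t=\Delta_t\,\mathbb E[\psi_t^2\mid\mathcal F_t]. \tag{3}$$

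For the exact critic, at visits, $\Delta_t=\Delta^i_s(\pi_t)$ and $\mathbb E[\delta_t\mid\mathcal G_t]=\Delta_t\psi_t$.

The letters $c,C$ denote positive deterministic constants that may change from line to line. Note that $e^{-Ct}\le g_t\le C$.

By (3), the drift of the actor is measured by $\sum j_u\psi_u^2$. The first lemma shows that estimating the Fisher matrix cannot make this sum appreciably smaller than $\sum\alpha_u$.

**Lemma 1.** *If $g_u\ge u^{-3}$ for $t\le u\le t'$, then*

$$\sum_{u=t}^{t'-1}j_u\psi_u^2\ \ge\ \sum_{u=t}^{t'-1}\alpha_u-Ct^{b-\nu}\log t .$$

*If also $\beta_u,\ \beta_u/g_u\le\varepsilon\le\frac12$ on this range, then*

$$(1-\varepsilon)\sum_{u=t}^{t'-1} j_u\psi_u^2\le(1+\varepsilon)\sum_{u=t}^{t'-1}\alpha_u+Ct^{b-\nu}\log t.$$

*Proof.* We have $\log(g_{u+1}/g_u)=\log(1+y)$ with $y=\beta_u(\psi_u^2/g_u-1)$. Since $|\log g_u|\le C\log u$ and $\alpha_u/\beta_u$ is proportional to $u^{b-\nu}$, summation by parts gives

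$$\Big|\sum_{u=t}^{t'-1}\frac{\alpha_u}{\beta_u}\log\frac{g_{u+1}}{g_u}\Big|\le Ct^{b-\nu}\log t.$$

The first claim follows from $\log(1+y)\le y$. The second follows from $\log(1+y)\ge y-y^2$ and $y^2\le\varepsilon\beta_u(\psi_u^2/g_u+1)$. ∎

### 3.3 The frozen and active regimes

In each application we specify a set of policies and critic parameters, and call $t$ *regular* if the iterates lie in that set. The set is chosen so that the following hold at regular times.

- **(R1)** $p_t\ge c$, hence $x_t\ge-C$, and $|\delta_t|\le C$.
- **(R2)** At visits, $\mathbb P(\delta_t\le-c\mid\mathcal F_t,a^i_t=1)\ge c$ and $\mathbb P(|\delta_t|\ge c\mid\mathcal F_t,a^i_t=0)\ge c$.

A *push* from $t$ is the event that the first visit $u\ge t$ satisfies $u\le t+1$, $a^i_u=1$ and $\delta_u\le-c$. For large $t$, $h$ does not decrease at a non-visit, so a push gives

$$x_{u+1}\le x_t-ch_t.$$

By X. 1, (R1) and (R2), from a regular time there is probability at least $c$ that a push occurs or that $t+1$ is irregular.

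**Lemma 2.** *There is a constant $L$ such that, almost surely on the event that all large times are regular, one of the following regimes holds.*

- **Frozen:** *every large $t$ is not rare and satisfies $q_t\le t^{-3/2}$, $\ q_t^2\le g_t/2$ and $h_t\le L\log t$.*
- **Active:** *every large $t$ satisfies $g_t>t^{-3}$, $\ x_t\le5\log t$ and $j_t|\psi_t|\le L\log t$.*

*Proof.* We use the conditional Borel–Cantelli lemma repeatedly. If $h_t$ exceeds a large multiple of $1+|x_t|$, a push violates (R1). Therefore, for all large $t$,

$$h_t\le C(1+|x_t|)\le Cq_t^{-1/4},\qquad\text{and so}\qquad q_t\le C(tg_t)^{4/5}. \tag{4}$$

Also, only finitely many rare times have $q_t\le t^{-3/2}$.

Suppose $g_t\le t^{-3}$ at a sufficiently large $t$. By (4), $q_t\le t^{-3/2}$ and $q_t^2\le Ct^{-1/5}g_t\le g_t/2$. Thus $t$ is not rare, and

$$g_{t+1}\le(1-\beta_t/2)g_t\le(t+1)^{-3}.$$

By induction these properties persist. If now $h_t>L\log t$, a push multiplies $q$ by at least $ct^{cL}$ without increasing $g$. At its end $h\ge ct^{cL}$. But $h\ge1$ implies $x\le\log j\le Ct$, so (4) is violated when $L$ is large. This gives the frozen regime.

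Otherwise $g_t>t^{-3}$ for all large $t$. Suppose $x_t>5\log t$ at a large $t$. As long as $x_u\ge5\log t-1$ and $u\in[t,2t]$, the time $u$ is not rare and $|x_{u+1}-x_u|\le Cu^3q_u\le Ct^{-2}$. So this lower bound on $x_u$ persists up to $2t$. Then

$$g_{2t}\le Ce^{-ct^{1-b}}+Ct^{-10}<(2t)^{-3},$$

a contradiction. Hence eventually $x_t\in[-C,5\log t]$. If $j_t|\psi_t|>L\log t$ with $L$ large, then by (R2) the next iterate leaves this range with $\mathcal G_t$-conditional probability at least $c$. This gives the active regime. ∎

## 4 Convergence analysis

To prove instability, we exclude both regimes of Lemma 2.

### 4.1 Instability with an exact critic

**Theorem 1.** *Use the exact critic. Fix $(i,s)$, a constant $c_0>0$, and a Borel set $U$ of policies such that:*

1. *$\pi^i(1\mid s)\ge c_0$ on $U$;*
2. *$\max V_\pi-\min V_\pi\ge c_0$ and $\mathbb P_\pi(\delta\le-c_0\mid s,a^i=1)\ge c_0$ on $U$;*
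3. *either (a) $\Delta^i_s\le-c_0$ on $U$, or (b) $\Delta^i_s\ge\Delta_0>0$ on $U$, with $\nu<1$ or $\gamma\Delta_0>b$.*

*Then, from every initialization, almost surely $\pi_t\notin U$ infinitely often.*

We first record that a nearly fair game with two-sided noise cannot tend to infinity, whatever the stakes.

**Lemma 3.** *Let $Y_{t+1}=Y_t+D_t(\xi_t+e_t)$ be integrable and adapted to $(\mathcal G_t)$, with $D_t,e_t$ being $\mathcal G_t$-measurable. Suppose $|\xi_t|\le C$ and $\mathbb E[\xi_t\mid\mathcal G_t]=0$, and that $\mathbb E[\xi_t^2\mid\mathcal G_t]\ge c$ whenever $D_t\ne0$. Then*

$$\mathbb P\Big(Y_t\to+\infty,\ \sum_t|e_t|<\infty\Big)=0.$$

*Proof.* There is $c_1>0$ such that, when $D_t\neq0$, each of $\{\xi_t\ge c_1\}$ and $\{\xi_t\le-c_1\}$ has conditional probability at least $c_1$. Let $\varepsilon_t=\mathbb P(Y_{t+1}<0\mid\mathcal G_t)$. On the event in question, $\sum\varepsilon_t<\infty$ by conditional Borel–Cantelli. So eventually $Y_t\ge0$, $\varepsilon_t<c_1$ and $|e_t|\le c_1/2$. These inequalities force $|D_t|\le2Y_t/c_1$, and hence

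$$\mathbb E[Y_{t+1}^+\mid\mathcal G_t]\le Y_t+|D_te_t|+C|D_t|\varepsilon_t\le Y_t^+\big(1+C|e_t|+C\varepsilon_t\big).$$

Apply the Robbins–Siegmund theorem, putting the finitely many exceptional times into its additive term. It shows that $Y_t^+$ has a finite limit on the event, a contradiction. ∎

*Proof of Theorem 1.* Call $t$ regular if $\pi_t\in U$, and let $\xi_t=\delta_t-\mathbb E[\delta_t\mid\mathcal G_t]$. By X. 1 and condition 2, $\mathbb E[\xi_t^2\mid\mathcal G_t]\ge c$ at regular times. Thus (R1) and (R2) hold. Put $D_t=j_t\psi_t1\{\pi_t\in U\}$ and $M_t=\sum_{u<t}D_u\xi_u$.

We work on the event that all large times are regular. There, for large $t$,

$$x_{t+1}-x_t=D_t(\xi_t+\Delta_t\psi_t)=M_{t+1}-M_t+\Delta_tj_t\psi_t^2. \tag{5}$$

**Step 1: the frozen regime is impossible.** In it, $x_t\to\infty$ and $\sum|\psi_t|<\infty$. This contradicts Lemma 3 with $e_t=\Delta_t\psi_t$.

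So the regime is active and Lemma 1 applies. In case 3(a), (5) and $x_t\ge-C$ give $M_t\to+\infty$, again contradicting Lemma 3. It remains to treat case 3(b).

**Step 2: a speed limit.** We show that

$$\limsup_{t}\ x_t/\log t\le b. \tag{6}$$

Let $H$ be the event that every $u\ge T$ is regular and satisfies the active inequalities. Fix $\varepsilon>0$. Suppose that $t$ is large and $(b+2\varepsilon)\log t\le x_t\le5\log t$. By Lévy's zero–one law, it suffices to prove $\mathbb P(H\mid\mathcal F_t)\le1-c$.

Let $\tau$ be the first $u\ge t$ at which a condition of $H$ fails, or $u$ is rare, or $x_u<(b+\varepsilon)\log t$, or $u=2t$. This is a $(\mathcal G_u)$-stopping time. By (5), $x_{u\wedge\tau}$ is a submartingale, and $|x_\tau|\le C\log t$. Optional stopping gives

$$\mathbb P\big(x_\tau\ge(b+\varepsilon)\log t\mid\mathcal F_t\big)\ge\varepsilon/C. \tag{7}$$

We claim that the intersection of this event with $H$ has conditional probability $o(1)$. On the intersection, $\tau$ is rare or equals $2t$. Let $t_1=t+\lceil t^b\log^2t\rceil$. The case $\tau<t_1$ has probability at most $(t_1-t)t^{-b-\varepsilon}=o(1)$. For $t_1\le u\le\tau$,

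$$g_u\le Ce^{-c\log^2t}+t^{-2b-2\varepsilon}\le t^{-2b},\qquad\text{so}\qquad j_u\ge ct^{2b-1}.$$

A rare time in this range therefore violates $H$. If instead $\tau=2t$ and $H$ holds, Lemma 1 gives

$$\sum_{t\le u<\tau}D_u^2\ge ct^{2b-1}\sum_{t_1\le u<2t}j_u\psi_u^2\ge ct^{2b-1}.$$

On the other hand, before $\tau$ both $x_u$ and its drift are non-negative, so $\mathbb E[x_{u+1}^2\mid\mathcal G_u]\ge x_u^2+cD_u^2$. Hence $\mathbb E[\sum_{t\le u<\tau}D_u^2\mid\mathcal F_t]\le C\log^2t$. Since $b>1/2$, Markov's inequality proves the claim. Together with (7), this gives (6).

**Step 3: conclusion.** By (5), (6) and Lemma 1,

$$M_t\le(b+o(1))\log t-\Delta_0\sum_{u<t}\alpha_u\longrightarrow-\infty .$$

This contradicts Lemma 3 applied to $-M_t$. ∎

**Corollary 1.** *Use the exact critic, and let $\pi^\star$ be a strict local optimum with $V_{\pi^\star}$ non-constant. If $\nu<1$ or $\gamma\Delta_{\max}>b$, then $\pi^\star$ has a neighborhood $U$ such that almost surely $\pi_t\notin U$ infinitely often. If moreover $\pi^\star$ is the unique maximizer of $J$, then $\liminf_tJ(\pi_t)\le J(\pi^\star)-c$ almost surely.*

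*Proof.* Choose $(i,s)$ attaining $\Delta_{\max}$. Under $\pi^\star$, the TD error at $s$ has mean zero and is non-constant. By continuity, conditions 1, 2 and 3(b) hold near $\pi^\star$. The last claim follows by compactness. ∎

**Remark 1.** Steps 1 and 2 do not use the restriction on $\nu$ and $\gamma$. So for any of our step-sizes, convergence to such an optimum forces $J(\pi^\star)-J(\pi_t)\ge t^{-b-o(1)}$ almost surely. With an exact critic, $b$ enters only through the Fisher recursion.

### 4.2 Convergence below the threshold

**Theorem 2.** *Use the exact critic and $\nu=1$. Let $\pi^\star$ be a strict local optimum with $\gamma\Delta_{\max}<b$. There is $X$ with the following property. Fix initial actor parameters that are all at least $X$, and any positive diagonal initial matrices. Then, with probability tending to one as $t_0\to\infty$,*

$$\frac{\theta^i_{t,s}}{\log t}\to\gamma\Delta^i_s(\pi^\star)\quad\text{for all }i,s,\qquad J(\pi^\star)-J(\pi_t)=t^{-\gamma\Delta_{\min}+o(1)}.$$

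*Proof.* Choose $\gamma\Delta_{\max}<\kappa_0<\kappa<b$. Choose $X\ge1$ so that all gaps lie in $[c,\kappa_0/\gamma]$ whenever all actor parameters are at least $X-1$. Let $\sigma$ be the first time at which some coordinate has $x_t\notin[X-1,\kappa\log t]$ or $g_t<c_1t^{-\kappa}$. The constant $c_1$ is chosen below. No constant depends on $t_0$.

Before $\sigma$, we have $\beta_t/g_t\le Ct^{\kappa-b}$ and $j_t\le Ct^{\kappa-1}$. By Lemma 1, uniformly in $t\le\sigma$ as $t_0\to\infty$,

$$\sum_{u=t_0}^{t-1}j_u\psi_u^2=(\gamma+o(1))\log(t/t_0)+o(1),$$

and each dyadic block contributes $O(1)$ to this sum. By (3),

$$x_t=x_{t_0}+\sum_{u=t_0}^{t-1}\Delta_uj_u\psi_u^2+M_t,$$

where $M$ is an $(\mathcal F_t)$-martingale with increments at most $Cj_t|\psi_t|$ in absolute value. Doob's inequality gives

$$\mathbb E\sup_tM_{t\wedge\sigma}^2\le C\,\mathbb E\sum_{t<\sigma}j_t^2\psi_t^2\le C\sum_{k\ge0}(2^kt_0)^{\kappa-1}=o(1).$$

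So with probability $1-o(1)$, no actor parameter is outside its range at any time $t\le\sigma$.

Next consider $g_t$. If $t-\lceil t^b\rceil\le t_0$, then $g_t\ge cg_{t_0}$. Otherwise, consider the $\lceil t^b\rceil$ times $u$ preceding $t$. Given $\mathcal F_{u-1}$ and $a_{u-1}$, the event that $u$ is rare or $u\ge\sigma$ has probability at least $\rho t^{-\kappa}/2$. By the Chernoff bound, at least $ct^{b-\kappa}$ of these events occur, except with probability $e^{-ct^{b-\kappa}}$. On $\{\sigma\ge t\}$, each of them contributes at least $c\beta_t$ to $g_t$. Taking $c_1$ small and summing over $t$ gives $\mathbb P(\sigma=\infty)\to1$.

On $\{\sigma=\infty\}$, $M_t$ converges and Lemma 1 gives $\sum_{u<t}j_u\psi_u^2\sim\gamma\log t$. Thus every actor parameter tends to infinity, and $\Delta_t\to\Delta^i_s(\pi^\star)$ along visits. This proves the first limit. The second follows because all partial derivatives of $J$ at $\pi^\star$ are positive. ∎

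### 4.3 Instability with the consensus critic

Fix a deterministic policy $\pi^\star$, and write $d=d_{\pi^\star}$.

**X. 2.** *The matrices $C_t$ are non-random and doubly stochastic, with $\|C_t-\mathbf 1\mathbf 1^\top/n\|_2\le\chi<1$.*

Metropolis weights on time-varying connected graphs satisfy X. 2. Independently drawn connected graphs are covered by conditioning on them.

**X. 3.** *The matrix with rows $f(s,\mathbf 1)^\top$ has full column rank and has the all-ones vector in its range. The matrix $\Phi$ with rows $\varphi(s)^\top$ has full column rank and does not have the all-ones vector in its range.*

Under X. 3, the mean critic update for $\pi^\star$ has a unique zero $z^\star=(\mu^\star,\lambda^\star,v^\star)$; see Appendix A.1. Here $\mu^\star=J(\pi^\star)$, and $\lambda^\star$ is the $d$-weighted least squares fit of $\bar R(\cdot,\mathbf 1)$. Define

$$
\begin{aligned}
\delta^\star(s,a,s')&=f(s,a)^\top\lambda^\star-\mu^\star+(\varphi(s')-\varphi(s))^\top v^\star,\\
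e(s,a)&=\textstyle\sum_{s'}P(s'\mid s,a)\,\delta^\star(s,a,s').
\end{aligned}
$$

Let $\mathbf 1^i$ be the joint action in which only agent $i$ plays $0$.

**X. 4.** *For all $i$ and $s$, we have $e(s,\mathbf 1)\ne e(s,\mathbf 1^i)$, and $\min_{s'}\delta^\star(s,a,s')<0$ for $a\in\{\mathbf 1,\mathbf 1^i\}$.*

**Remark 2.** Suppose $\pi^\star$ is a strict local optimum with non-constant value function, and the features represent $\bar R$ exactly and $V_{\pi^\star}$ up to a constant. Then X. 4 holds. Indeed, $e(s,\mathbf 1)=0$, the function $\delta^\star(s,\mathbf 1,\cdot)$ is non-constant, and $e(s,\mathbf 1^i)=-\Delta^i_s(\pi^\star)<0$. Since X. 4 is an open condition, it also allows approximation error.

**Theorem 3.** *Let $\nu<1$ and assume X. 1 – X. 4. Then $\pi^\star$ has a neighborhood $U$ such that FI-MAN with the consensus critic, from every initialization, almost surely has $\pi_t\notin U$ infinitely often.*

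The proof of Theorem 1 does not extend to this case. The learned critic has errors of order $\sqrt{\beta_t}$, which are not summable, so Lemma 3 is unavailable. We use three lemmas instead.

**Lemma 4.** *Assume X. 1 – X. 3, and let $E_t=\max_i\|z^i_t-z^\star\|$.*

*(a) There is $K$ such that for all small $\varepsilon$, almost surely on the event that $\|\pi_t-\pi^\star\|\le\varepsilon$ eventually, $\limsup_tE_t\le K\varepsilon$.*

*(b) Fix a large $T_0$. Let $\sigma'$ be the first $t\ge T_0$ with $E_t>1$ or $\|\pi_t-\pi^\star\|>t^{-3/2}$. Then, for all $t\ge T_0$ and $r\ge0$,*

$$\mathbb P\big(t<\sigma',\ E_t\ge r\sqrt{\beta_t}\big)\le Ce^{-cr^2}.$$

The proof is in Appendix A.1.

From now on, $t$ is regular if $\|\pi_t-\pi^\star\|\le\varepsilon$ and $E_t\le2K\varepsilon$, where $\varepsilon$ is small and $2K\varepsilon\le1$. By X. 4, every coordinate satisfies (R1), (R2) and the following.

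- **(R3)** At regular visits, $\mathbb P(\delta_t\le-c\mid\mathcal F_t,a^i_t=0)\ge c$. Moreover, $|\Delta_t|\ge c$ and the sign of $\Delta_t$ is fixed.

**Lemma 5.** *Let $\nu<1$. Almost surely on the event that all large times are regular, no coordinate is active.*

The proof is in Appendix A.2. It shows that each stretch of $t^{\nu+o(1)}$ steps breaks the active inequalities with probability $t^{-o(1)}$. The interval $[t,2t]$ contains polynomially many such stretches.

**Lemma 6.** *The event that all large times are regular and all coordinates are frozen has probability zero.*

*Proof.* Least squares with a constant in the span preserves the mean. Together with stationarity of $d$, this gives $\sum_sd(s)e(s,\mathbf 1)=0$. Choose $s$ with $e(s,\mathbf 1)\le0$, and any agent $i$.

Fix a large $T_0$. Let $\sigma$ be the first $t\ge T_0$ that is irregular, has $\|\pi_t-\pi^\star\|>t^{-3/2}$, or violates a frozen condition for $(i,s)$. It is a $(\mathcal G_t)$-stopping time, and $\sigma\le\sigma'$. It suffices to prove $\mathbb P(\sigma=\infty)=0$.

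Let $e_t=I_t\,\mathbb E[\delta_t\mid\mathcal G_t]^+$. Before $\sigma$, $e_t\le C(E_t+t^{-3/2})$. For large $T$, put $\beta=\beta_T$ and $\ell=\log T$. By Lemma 4(b),

$$\mathbb E\big[(e_t-r\sqrt\beta)^+;\ t<\sigma\big]\le C\sqrt\beta\,e^{-cr^2},\qquad T\le t\le3T,\quad r\ge0. \tag{8}$$

Set $y_t=x_t-\log j_t$, so that $h_t=p_te^{-y_t}$. Before $\sigma$, we have $g_{t+1}\le(1-\beta_t/2)g_t$, and therefore

$$y_{t+1}\le y_t+I_th_t\delta_t-\beta_t/3. \tag{9}$$

Also $h_t\le L\log t$. So for $t<\sigma$ in $[T,3T]$, both $y_t$ and $y_{t+1}$ are at least $-C\ell$.

**Step 1: a concave function that absorbs the critic's bias.** Let $k=K_1\sqrt{\beta\ell}$, with $K_1$ a large constant. Define $\bar y$ by $e^{\bar y}=\ell^{1/4}/\sqrt\beta$, and define $W$ by

$$W(0)=0,\qquad W'(y)=\exp\Big(-ke^{y\wedge\bar y}-\frac{y\wedge\bar y}{\ell}\Big).$$

The function $W$ is increasing and concave, and $W'\le C$ on $[-C\ell,\infty)$. Its smallest slope is

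$$\omega=W'(\bar y)=\exp\big(-K_1\ell^{3/4}-O(1)\big)=T^{-o(1)}.$$

For $y\le\bar y$ and $r\ge0$,

$$W'(y-r)/W'(y)\ge1+ke^y(1-e^{-r})+r/\ell.$$

Consider a visit before $\sigma$ with $y_t\le\bar y$. Integrate this inequality over $0\le r\le ch_t$. On $\{\delta_t\le-c\}$, the value $W(y_t+h_t\delta_t)$ lies below the tangent at $y_t$ by at least

$$cW'(y_t)\big(ke^{y_t}\min(h_t,h_t^2)+h_t^2/\ell\big)\ge cW'(y_t)kh_t .$$

The last inequality uses $e^{y_t}h_t=p_t\ge c$ if $h_t\le1$, and $k\le1/\ell$ if $h_t>1$. By (R2), with $c$ independent of $K_1$,

$$\mathbb E[W(y_t+h_t\delta_t)\mid\mathcal G_t]-W(y_t)\le W'(y_t)h_t(e_t-ck)\le C\ell(e_t-ck)^+.$$

If instead $y_t>\bar y$, concavity bounds the left side by $\omega e^{-\bar y}e_t$.

On $[T,3T]$ we have $\beta_t\ge\beta/3$, so the last term of (9) lowers $W$ by at least $\omega\beta/9$. Hence, for every $t<\sigma$ in this interval,

$$\mathbb E[W(y_{t+1})\mid\mathcal G_t]-W(y_t)\le-\frac{\omega\beta}{18}+\omega e^{-\bar y}\Big(e_t-\frac{\ell^{1/4}\sqrt\beta}{18}\Big)^++C\ell(e_t-ck)^+. \tag{10}$$

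By (8), for $K_1$ large, the last two terms have total expectation at most $C\omega\beta e^{-c\sqrt\ell}+T^{-2}$ on $\{t<\sigma\}$.

**Step 2: summing the drift.** Let $\tau$ be the first $t\in[T,2T)$ with $t<\sigma$ and $y_t\le\log t$. Let $B_T$ be the event that $\tau$ exists and $\sigma>3T$. Whenever $\tau$ exists, $W(y_{\sigma\wedge3T})-W(y_\tau)\ge-C\ell$. Summing (10) between these two times gives

$$\frac{\omega\beta T}{18}\,\mathbb P(B_T)\le C\ell+C\omega\beta Te^{-c\sqrt\ell}.$$

Thus $\mathbb P(B_T)\le T^{b-1+o(1)}+Ce^{-c\sqrt{\log T}}$, which is summable over powers of two.

Consequently, almost surely on $\{\sigma=\infty\}$, $y_t>\log t$ for all large $t$. Then $h_t\le1/t$, and (9) gives $y_{t+1}\le y_t-\beta_t/4$. So $y_t\to-\infty$, a contradiction. ∎

*Proof of Theorem 3.* Let $U$ be the $\varepsilon$-ball about $\pi^\star$. If $\pi_t\in U$ eventually, then all large times are regular by Lemma 4(a). By Lemmas 2 and 5, all coordinates are frozen. By Lemma 6, this has probability zero. ∎

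## 5 Performance of FI-MAN in two-state models

Let $\mathcal S=\{0,1\}$ and $\bar R(s,a)=s$.

### 5.1 A cooperative model

Let $P(1\mid s,a)=0.4+\frac{0.2}{n}\sum_ia^i$. All gaps are positive under every policy, so always playing $\mathbf 1$ is the unique optimum. The deterministic natural gradient iteration converges to it from every start. At the optimum, $V(1)-V(0)=1$ and every gap equals $0.2/n$.

With the exact critic and $\nu=1$, the transition therefore occurs at $\gamma=5nb$. For the consensus critic, take $f(s,a)=(1-s,s)$ and $\varphi(s)=s$. Then X. 3 holds, and X. 4 holds by Remark 2. For every $\nu<1$ and every network satisfying X. 2, FI-MAN converges to the optimum with probability zero.

### 5.2 Oscillation between the best and worst policies

Take one agent with the exact critic. Let $P(1\mid0,a)=0.4+0.2a$ and $P(1\mid1,a)=1/2$. Write $p=\pi(1\mid0)$ and $u=0.4+0.2p$. Then

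$$J=\frac{u}{u+1/2}\in\Big[\frac49,\frac6{11}\Big],\qquad V(1)-V(0)=\frac1{u+1/2}.$$

The gap at state $0$ is at least $2/11$. Under either action, the TD error at state $0$ equals $-J\le-4/9$ with probability at least $0.4$.

Let $\nu<1$, or let $\nu=1$ and $\gamma>11b/2$. For every small $c_0$, Theorem 1 applies to $\{p\ge c_0\}$ through case 3(b). After exchanging the action labels, it applies to $\{p\le1-c_0\}$ through case 3(a). Hence, almost surely,

$$\liminf_tJ(\pi_t)=\tfrac49=\min J,\qquad\limsup_tJ(\pi_t)=\tfrac6{11}=\max J.$$

## 6 Related work

With exact gradients, natural policy gradient converges globally in tabular Markov decision processes [1]. Its independent multi-agent version converges in Markov potential games [7]. The online Fisher recursion in (1) comes from [4], and its decentralized form from [16]. Our results do not contradict the theorems of [4, 16] on projected algorithms. They show that the safeguards in those theorems cannot simply be dropped.

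The closest work studies on-policy sampling with the *exact* Fisher matrix. Chung et al. [6] show that a poor baseline can lead to a suboptimal policy with positive probability. Mei et al. [11] prove such a failure without a baseline. They also establish a trade-off between fast and almost sure convergence in bandits. Our frozen regime is related to the committal behavior identified in these two papers.

Mei et al. [12] show that the value baseline restores almost sure convergence when exact action values are used. For noisy bandit rewards, they use a step-size that depends on the true means. In our setting the TD error is noisy and the Fisher matrix is estimated. The value baseline then gives no protection, and the threshold depends on the memory of the estimate. We know of no earlier probability-one instability theorem or sharp threshold for this recursion.

Huo et al. [9] analyze a damped one-sample Sherman–Morrison update under Fisher non-degeneracy. The preprint [19] shows that uniform non-degeneracy, combined with a standard compatibility condition, makes every policy in the class nearly optimal. This is a further reason to study the degenerate limit directly.

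Instability caused by fading excitation is familiar in adaptive control as bursting [2]. Forgetting in a preconditioner also underlies the counterexamples to Adam in [13]. Among our tools, Lemma 1 adapts the log-determinant argument of [10], and Lemma 3 is in the spirit of classical results on martingale transforms [8]. Lemma 4 uses the Poisson equation method of [3]; see [5] for background on stochastic approximation.

## 7 Discussion

A running Fisher estimate limits how fast a natural actor-critic can become deterministic. With an exact critic, the probability of a suboptimal action cannot decay faster than $t^{-b-o(1)}$ along a run that converges to a non-degenerate optimum. Step-sizes that demand more make convergence impossible.

Several cases remain open. We have not treated the boundary $\gamma\Delta_{\max}=b$, or the threshold at $\nu=1$ for the consensus critic. Our proofs use a diagonal Fisher estimate, so they do not cover more than two actions per agent or general policy features. In particular, they make no claim about the finite traffic simulations in [16]. The companion algorithm FIAP-MAN averages its preconditioned updates and needs a separate analysis.

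## Appendix A Proofs of the remaining lemmas

### A.1 Proof of Lemma 4

The local update has the form

$$\tilde z^i_t=z^i_t+\beta_t\big(A_t(z^i_t-z^\star)+\zeta^i_t\big),$$

where $A_t,\zeta^i_t$ are bounded and $A_t$ is common to all agents. Let $\bar z_t$ be the average over agents. By X. 2, the disagreement $\Gamma_t=(\sum_i\|z^i_t-\bar z_t\|^2)^{1/2}$ satisfies

$$\Gamma_{t+1}\le\chi\big((1+C\beta_t)\Gamma_t+C\beta_t\big).$$

Hence $\Gamma_t=O(\beta_t)$. It suffices to study $w_t=\bar z_t-z^\star$, which obeys $w_{t+1}=w_t+\beta_t(A_tw_t+\bar\zeta_t)$.

Under $\pi^\star$, the stationary mean $A$ of $A_t$ is block triangular. Its diagonal blocks are

$$-1,\qquad-\sum_sd(s)f(s,\mathbf 1)f(s,\mathbf 1)^\top,\qquad\Phi^\top\mathrm{diag}(d)(P^{\pi^\star}-I)\Phi.$$

The last block has quadratic form $-\frac12\mathbb E\big[((\varphi(s')-\varphi(s))^\top v)^2\big]$, as in [17]. By X. 1 and X. 3, all three quadratic forms are negative definite. So $A$ is Hurwitz, $z^\star$ exists and is unique, and $\bar\zeta_t$ has stationary mean zero. Choose an inner product in which $\langle w,Aw\rangle\le-c\|w\|^2$.

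Let $\Xi(s,w)$, affine in $w$, solve the Poisson equation

$$\Xi(s,w)-\sum_{s'}P^{\pi^\star}(s'\mid s)\,\Xi(s',w)=\mathbb E_{\pi^\star}[A_tw+\bar\zeta_t\mid s_t=s]-Aw .$$

Put $\hat w_t=w_t+\beta_t\Xi(s_t,w_t)$. Substituting, and using $|\beta_{t+1}-\beta_t|=O(\beta_t^2)$, we obtain for large $t$

$$\hat w_{t+1}=\hat w_t+\beta_t(A\hat w_t+N_t+\epsilon_t). \tag{11}$$

Here $\mathbb E[N_t\mid\mathcal F_t]=0$, and

$$\|N_t\|\le C(1+\|\hat w_t\|),\qquad\|\epsilon_t\|\le C(\beta_t+\|\pi_t-\pi^\star\|)(1+\|\hat w_t\|).$$

**(a)** The function $\Psi(w)=((\|w\|-K'\varepsilon)^+)^2$ has a $2$-Lipschitz gradient. Take $K'$ large and $\varepsilon$ small. If $\beta_t,\|\pi_t-\pi^\star\|\le\varepsilon$ and $\|\hat w_t\|\ge K'\varepsilon$, then $\langle\hat w_t,A\hat w_t+\epsilon_t\rangle\le-c\|\hat w_t\|^2$. Thus, at large times with $\|\pi_t-\pi^\star\|\le\varepsilon$,

$$\mathbb E[\Psi(\hat w_{t+1})\mid\mathcal F_t]\le(1-c\beta_t)\Psi(\hat w_t)+C\beta_t^2.$$

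By Robbins–Siegmund, $\Psi(\hat w_t)$ converges and $\sum\beta_t\Psi(\hat w_t)<\infty$ on the stated event. The limit is therefore zero, which proves (a).

**(b)** Before $\sigma'$, $N_t$ is bounded and $\epsilon_t=O(\beta_t)$. The products $\Pi_{t,u}=\prod_{k=u}^{t-1}(I+\beta_kA)$ have norm at most $C\exp(-c\sum_{k=u}^{t-1}\beta_k)$. Since $b<1$,

$$\sum_{u<t}\|\Pi_{t,u+1}\|^m\beta_u^2=O(\beta_t),\qquad m=1,2.$$

Unrolling (11) gives, on $\{t<\sigma'\}$,

$$\hat w_t=\sum_{u=T_0}^{t-1}\Pi_{t,u+1}\beta_uN_u1\{u<\sigma'\}+O(\beta_t).$$

The Azuma–Hoeffding inequality, applied to each component, proves (b). ∎

### A.2 Proof of Lemma 5

Fix a coordinate and $T$. Let $H$ be the event that every $u\ge T$ is regular, satisfies the active inequalities, and has these two properties:

- **(i)** the interval $[u,u+\log^2u]$ contains a visit;
- **(ii)** every interval $[u,u']$ on which $\sum I_kq_k\ge\log^2u$ contains a rare time.

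By X. 1, the waiting bound of Appendix B and Borel–Cantelli, (i) and (ii) hold almost surely for all large $u$. So it suffices to show that $\mathbb P(H)=0$.

We say that $H$ has *failed* by time $u$ if the history $\mathcal F_u$ exhibits a violation of one of its conditions. Fix $0<\eta<(1-\nu)/3$. We prove that for all large $t$,

$$\mathbb P\big(H\text{ has failed by time }t+t^\nu\log^5t\ \big|\ \mathcal F_t\big)\ge t^{-3\eta}. \tag{12}$$

Applying (12) to consecutive intervals in $[t,2t]$ then gives

$$\mathbb P(H)\le\exp\big(-ct^{1-\nu-3\eta}/\log^5t\big)\longrightarrow0.$$

Write $\alpha=\alpha_t$, $\beta=\beta_t$, $\ell=\log t$ and $m_u=q_u/\beta$. On the interval in (12), $\alpha_u\sim\alpha$ and $\beta_u\sim\beta$. Both $\alpha/\beta$ and $\beta^2/\alpha$ are polynomially small. We use three facts:

- **(a)** immediately after a regular rare time, $j\le C\alpha/\beta\le1$;
- **(b)** always $j_{u+1}\le j_u/(1-\beta_u)$;
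- **(c)** a rare time with $j\ge\ell^2$ makes $H$ fail.

Each step below starts at a stopping time and lasts $O(\ell^4/\alpha)$ iterations. Probabilities are conditional on its start. Every stated outcome includes the alternative that $H$ fails first.

**Step 1: a rare time occurs within $\ell^4/\alpha$ iterations.**

Otherwise, the active inequalities and (ii) give $\sum j_u\psi_u^2\le C\ell\sum I_uq_u\le C\ell^3$ on this interval. Lemma 1 gives $\sum j_u\psi_u^2\ge c\ell^4$, a contradiction. By (a), we reach a time with $j\le1$.

**Step 2: suppose $j\le\ell^2$ and $m=m_0\le\ell^{-4}$.** *With probability $1-o(1)$ we reach $j\ge2\ell^2$. If also $m_0\ge t^{-\eta}$, then $H$ fails with probability at least $ct^{-\eta}\ell^{-2}$.*

As long as no rare time occurs and $j\le10\ell^2$, an iteration moves $x$ by at most $C\ell^2q$. By induction, the movement over $O(\ell/\beta)$ iterations is $O(\ell^3m_0)=o(1)$. So $m\sim m_0$ throughout, and after $k$ iterations $g\le Ce^{-\beta k/2}+\beta^2$. By (b), $j$ enters $[2\ell^2,3\ell^2]$ within $C\ell/\beta$ iterations. The probability of an earlier rare time is $O(\ell m_0)=o(1)$.

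During the next $1/\beta$ iterations, $j$ stays in $[\ell^2,10\ell^2]$ up to the first rare time. If there is none, (i) gives $\sum I_uq_u\ge cm_0\ell^{-2}$. The waiting bound and (c) give the second claim.

**Step 3: suppose $j\ge2\ell^2$.** *With probability at least $ct^{-\eta}$ we reach a time with $j\le1$ and $m\ge1$.*

Put $q_*=t^{\eta/2}\alpha/\beta$. Wait until $q\ge q_*$, or a rare time has occurred, or the accumulated sum of $I_uq_u$ has reached $t^{-\eta}$. Step 1 bounds the wait. During it, $g$ increases by at most $2\beta q_*t^{-\eta}=o(\alpha/\ell^2)$. So $j\ge\ell^2$, and a rare time makes $H$ fail. By the waiting bound, with probability at least $1-\exp(-t^{-\eta})$, either $H$ fails or we reach $q\ge q_*$.

While $h>1$, require a push. A push does not decrease $q$. It multiplies $g$ by at least $t^{\eta/2}/3$, because at its visit $u$,

$$\frac{\beta_uq_u^2}{g_u}=\frac{\beta_uq_u}{\alpha_u}\,h_u\ge\frac{t^{\eta/2}}{2}.$$

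Since $ct^{-3}\le g\le C$, only $O(1/\eta)$ such pushes are possible. Thus, with probability at least $c$, we reach $h\le1$ with $q=q'\ge q_*$. By (i) and (b), $h\le2$ at the next visit.

Let $B=\beta q'/\alpha\ge t^{\eta/2}$ and $k_*=\lceil C_2/(Bq')\rceil$, with $C_2$ a large constant. By (i), the next $k_*$ visits take $O(\ell^2\beta/\alpha)=o(1/\beta)$ iterations.

Consider these visits up to the first rare one. The first moves $x$ by $O(1)$. As long as $q\asymp q'$, after $k\ge1$ visits we have

$$g\ge ck\beta q'^2,\qquad\text{and hence}\qquad h\le C/(kB).$$

The later visits therefore move $x$ by $O(\ell/B)=o(1)$ in total. By induction, $q\asymp q'$ throughout, with constants independent of $C_2$.

By (R1), each of these visits is non-rare with conditional probability at least $e^{-Cq'}$. So none is rare with probability at least $e^{-Ck_*q'}\ge c$. At the end, $g\ge cC_2\alpha\ge2\alpha$ and $m\ge cq_*/\beta\ge1$, as required.

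**Step 4: suppose $j\le1$ and $m>\ell^{-4}$.** *With probability at least $c\ell^{-12}$ we reach a time with $j\le\ell^2$ and $t^{-\eta}\le m\le\ell^{-4}$.*

Let $u_0$ be the start. Let $\tau$ be the first time at which one of the following holds:

- $H$ has failed;
- $m\le\ell^{-4}$;
- $j\ge\sqrt\ell$ and $m\le\ell^5$;
- $\ell^2/\alpha$ iterations have elapsed.

Up to $\tau$, we have $j\le2\sqrt\ell$ unless $H$ has failed. Otherwise, by (b), there are $c/\beta$ preceding iterations with $j\ge\sqrt\ell$, and hence with $m>\ell^5$. By (a), none of them is rare. By (i), they have $\sum I_uq_u\ge c\ell^3$, which contradicts (ii).

So each increment of $x$ before $\tau$ is at most $C\sqrt\ell$ in absolute value. By (3), (R3) and Lemma 1,

$$C\ell\ge\big|\mathbb E[x_\tau-x_{u_0}]\big|\ge c\,\mathbb E\sum_{u_0\le u<\tau}j_u\psi_u^2\ge c\alpha\,\mathbb E[\tau-u_0]-o(1).$$

The time limit is thus reached with probability $O(1/\ell)$. If $m_\tau\le\ell^{-4}$, then also $m_\tau\ge\ell^{-4}e^{-C\sqrt\ell}\ge t^{-\eta}$, and we are done.

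In the remaining case, $\ell^{-4}<m_\tau\le\ell^5$ and $\sqrt\ell\le j_\tau\le2\sqrt\ell$. Consider the next $\ell^{-6}/\beta$ iterations. Up to the first rare time, $j\asymp\sqrt\ell$ and $x$ moves by $O(\ell^{-1/2})$. If there is no rare time, (i) gives $\sum I_uq_u\ge c\ell^{-12}$.

By the waiting bound and (R3), a rare time with $\delta\le-c$ occurs with probability at least $c\ell^{-12}$. It raises $x$ by an amount between $c\sqrt\ell$ and $C\sqrt\ell$. Afterwards $j\le1$ and $t^{-\eta}\le m\le\ell^{-4}$.

**Conclusion.** After Step 1 we have $j\le1$, and there are three cases.

- If $t^{-\eta}\le m\le\ell^{-4}$, apply Step 2.
- If $m>\ell^{-4}$, apply Steps 4 and 2.
- If $m<t^{-\eta}$, apply the first part of Step 2, and then Steps 3, 4 and 2.

In every case, $H$ fails within $O(\ell^4/\alpha)$ iterations with probability at least $ct^{-2\eta}\ell^{-14}\ge t^{-3\eta}$. This proves (12). ∎

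## Appendix B Probabilistic background

**Lévy's theorems** (see [15]). For an event $H$ determined by the whole trajectory, $\mathbb P(H\mid\mathcal F_t)\to1_H$ almost surely. For events $B_t\in\mathcal F_{t+1}$, almost surely $B_t$ occurs infinitely often if and only if $\sum_t\mathbb P(B_t\mid\mathcal F_t)=\infty$. The second statement is the conditional Borel–Cantelli lemma. It extends to $B_t\in\mathcal F_{t+2}$ by treating even and odd times separately.

**Robbins–Siegmund theorem** [14]. Let $Z_t,a_t,a'_t,a''_t$ be non-negative and adapted, with

$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le(1+a_t)Z_t+a'_t-a''_t.$$

Almost surely on $\{\sum(a_t+a'_t)<\infty\}$, $Z_t$ has a finite limit and $\sum a''_t<\infty$.

**Waiting bound.** Let $\tau$ be a stopping time and $y>0$. Given $\mathcal F_\tau$, the probability that some interval $[\tau,u]$ contains no rare time and has $\sum I_kq_k\ge y$ is at most $e^{-y}$. Indeed, since $(1-q)e^q\le1$, the process

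$$1\{\text{no rare time in }[\tau,u)\}\,\exp\Big(\sum_{\tau\le k<u}I_kq_k\Big)$$

is a non-negative supermartingale starting at $1$, and the maximal inequality applies.
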